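# Adversarial Learning and Weak Features in Networks with Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chalasani, Jha, Sadagopan and Wu showed that $\ell_\infty(\varepsilon)$-adversarial training of a logistic model acts as a relevance filter: on conditionally independent binary features, it shrinks the weights of the *weak* features, those with label-correlation below $\varepsilon$. They asked for extensions to hidden layers and to accuracy. We determine how far the filter extends, for the population risk on their data model. The answer is that **each first-layer unit can rescue about $1/\varepsilon$ weak features**, however deep the network is.

Any network with $m$ first-layer units can be randomly pruned so that its expected natural risk is at most its original adversarial risk, and the correlations $\rho_i$ of the surviving features satisfy $\mathbb E\sum(\varepsilon-\rho_i)_+\le m$. The constant is optimal. When $\varepsilon$ and all correlations are at most $1/2$, we determine the best adversarial logistic risk at every width, up to universal constants in the exponent. Given enough features of common correlation $\rho\le\varepsilon$, and as $\varepsilon\to0$, any fixed adversarial accuracy in $(1/2,1)$ needs width $\Theta(\varepsilon/\rho^2)$. We find the exact constant when $\rho=o(\varepsilon)$.

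## 1 Introduction

Two facts about adversarial learning on binary features point in opposite directions:

- **Linear models discard weak features.** Chalasani et al. [1] analyze the expected SGD update of a logistic model on their Biased Coins Process (BCP). Against an $\ell_\infty(\varepsilon)$ adversary, a weight shrinks whenever its feature has absolute label-correlation below $\varepsilon$. Tsipras et al. [3] had observed the same threshold for linear classifiers.
- **Wide networks need not discard anything.** If $\varepsilon<1$, rounding each coordinate undoes the perturbation. Schmidt et al. [4] and Nakkiran [5] use this to separate linear from nonlinear classifiers on the BCP with equal biases.

Rounding spends a first-layer unit on every feature it protects. On structured data, however, the first layer is usually far narrower than the input: the advertising datasets of [1] have about 400,000 dimensions. This leads to our question:

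> *How many weak features can a network with $m$ first-layer units exploit under attack?*

Hidden layers and the link to accuracy are both posed as open problems in [1]. The later version [2] covers general convex losses, but its theory still concerns a single layer. On the BCP, the lower bounds we know of [4, 5] exclude only linear classifiers.

The benefit of capacity for robustness was observed experimentally in [6]. Lower bounds on first-layer width are known for exact robust memorization of worst-case finite datasets [7], and on network size for worst-case distributions [8]. Sparsity of input gradients in adversarially trained networks is studied in [9]. Our bounds instead hold for each BCP separately, and they count features.

### 1.1 Description of Results

Theorem 3.1 is our basic lower bound. It prunes any model of the form $G(Wx)$, where $W$ has $m$ rows and $G$ is arbitrary, under any loss. It says little about features whose correlation is close to $\varepsilon$, and Theorem 3.2 covers those.

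Both proofs couple the two classes, as is standard in lower bounds on adversarial risk [4, 10]. Our coupling is driven by a stationary random walk inside a zonotope built from the columns of $W$. The idea of confining a walk to a convex body by discarding steps, at a cost controlled by Fisher information and the Dirichlet eigenvalue, is due to Smirnov and Vershynin [11]. Their steps are symmetric. Ours go in one direction only, and we show that a drift no larger than the feature's correlation restores stationarity. This is how the exact threshold $\varepsilon$ enters.

Section 4 constructs matching networks. Our contributions are:

- A pruning theorem for networks of any depth on the BCP, with optimal constant (Theorem 3.1). With a factor of 2, it extends to conditionally independent features taking finitely many values in $[-1,1]$ (Appendix D).
- Nearly exact bounds for a common correlation $\rho<\varepsilon$. Given enough features, width $m$ is worth between $m(\lceil1/\varepsilon\rceil-1)$ and $\lceil m/(\varepsilon-\rho)\rceil$ unperturbed features in logistic risk (Theorem 4.1).
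- The optimal adversarial logistic risk of every BCP with $\rho_i,\varepsilon\le1/2$, up to constants in the exponent. The strongest $\lceil m/\varepsilon\rceil$ correlations count in full, and the others are soft-thresholded at $\varepsilon$ (Theorem 4.2).
- Asymptotics of the optimal adversarial accuracy as $\varepsilon$ and the correlations tend to zero (Corollary 4.1). In this limit no network of width $o(1/\varepsilon)$ beats the best linear classifier.

All results concern population risk. They do not describe the dynamics of SGD.

## 2 Background, Definitions and Notation

Throughout, $0<\varepsilon<1$ and $m\ge1$. We write $t_+=\max(t,0)$, applied entrywise to vectors, and $\odot$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean, and $\Phi$ is the standard normal distribution function.

### 2.1 The Biased Coins Process

In $\mathrm{BCP}(\rho)$, the label $y$ is uniform on $\{\pm1\}$. Given $y$, the features $x_1,\dots,x_d\in\{\pm1\}$ are independent, with
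$$\Pr(x_i=y\mid y)=(1+\rho_i)/2 .$$
Thus $\rho_i$ is the label-correlation, written $2b_i$ in [1]. By flipping signs we assume $\rho_i\in[0,1]$. Feature $i$ is **weak** if $\rho_i<\varepsilon$.

### 2.2 Models of Width $m$

A **model of width $m$** is a function $F(x)=G(Wx)$, where $W\in\mathbb R^{m\times d}$ has columns $W_1,\dots,W_d$ and $G:\mathbb R^m\to\mathbb R$ is arbitrary. This includes every network that sees its input only through $m$ first-layer units, whatever its biases, activations and later layers.

A **restriction** $(B,c)$ consists of a set $B\subseteq[d]$ and constants $c_i\in[-1,1]$ for $i\notin B$. The pruned model $F_{B,c}$ evaluates $F$ after replacing $x_i$ by $c_i$ for every $i\notin B$. Features outside $B$ therefore receive zero Integrated Gradients attribution in $F_{B,c}$.

### 2.3 Natural and Adversarial Risk

For a loss $\mathcal L\ge0$, the adversarial risk is
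$$R_\varepsilon(F)=\mathbb E\sup_{\|\delta\|_\infty\le\varepsilon}\mathcal L(F(x+\delta),y),$$
and $R_0$ is the natural risk. Let $\mathrm{Bayes}(r)$ be the infimum of the natural risk over all functions on $\mathrm{BCP}(r)$.

For the logistic loss $\mathcal L(t,y)=\ln(1+e^{-yt})$, let $L_m^*$ be the infimum of $R_\varepsilon$ over models of width $m$. For the loss $\mathbf 1\{yt\le0\}$, we call $1-R_\varepsilon$ the adversarial accuracy and write $\mathrm{Acc}^*_m$ for its supremum over these models.

### 2.4 Zonotopes

If $v_1,\dots,v_n\in\mathbb R^k$ and $s_i\ge0$, the zonotope $\sum_i s_i[-\frac12,\frac12]v_i$ has volume [12]
$$Q(s)=\sum_{|J|=k}\big|\det(v_j)_{j\in J}\big|\prod_{j\in J}s_j. \tag{1}$$
In particular, $Q$ is affine in each $s_i$ and homogeneous of degree $k$.

## 3 Analysis of Adversarial Risk in Models of Width $m$

A BCP feature can be viewed as a copy of the label with probability $\rho_i$, and as a fair coin otherwise. The adversary would like to erase the copies. It cannot move a coordinate that far, but it only needs to reproduce the effect of the erasures on $Wx$.

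### 3.1 Adversarial Perturbations from a Stationary Walk

For a density $f$ and a vector $v$, define $\alpha_v(t)=\min\{1,f(t+v)/f(t)\}$ wherever $f(t)>0$.

**Lemma 3.1 (A one-sided stationary step).** *Let $T$ have a log-concave density $f$ on a Euclidean space, let $v$ lie in that space, and let $p\in[0,1]$. Given $T$, let $\xi$ be Bernoulli with mean $p\,\alpha_v(T)$. Then there is a random variable $a\in[0,p]$, determined by $T+\xi v$, such that $T+(\xi-a)v$ has density $f$.*

**Proof:** Assume $v\ne0$, since otherwise $a=0$ works. Condition on the line $t_0+\mathbb Rv$ containing $T$, with $t_0\perp v$, and write $T=t_0+Uv$. Then $U$ has a log-concave density $\phi$, with distribution function $P$. The distribution function of $U'=U+\xi$ is the continuous function
$$\tilde P(u)=P(u)-p\int_0^1\min\{\phi(u-z),\phi(u-z+1)\}\,dz .$$
The point $u-pz$ lies between $u-z$ and $u-z+1$. By log-concavity, the minimum is at most $\phi(u-pz)$. Integrating gives
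$$P(u-p)\le\tilde P(u)\le P(u).$$
Let $a$ be the smallest number in $[0,p]$ with $P(U'-a)=\tilde P(U')$. The right side is uniform on $(0,1)$, and $P$ is strictly increasing where $0<P<1$. Hence $U'-a$ has the law of $U$. □

Now fix $W$ and a set $I\subseteq[d]$. For $i\in I$, choose numbers satisfying
$$0\le p_i\le\rho_i,\qquad s_i\ge0,\qquad p_i+s_i\le\varepsilon. \tag{2}$$
Let $f$ be a log-concave density on the span of $\{W_i:i\in I\}$ that vanishes outside
$$K=\sum_{i\in I}s_i[-\tfrac12,\tfrac12]W_i .$$

**The walk.** Draw $T_0\sim f$ and process $i=1,\dots,d$ in order. If $i\in I$, put $q_i=p_i\alpha_{W_i}(T_{i-1})$, draw $\xi_i\sim\mathrm{Bernoulli}(q_i)$, and take $a_i\in[0,p_i]$ from Lemma 3.1. If $i\notin I$, put $q_i=\xi_i=a_i=0$. In both cases set
$$T_i=T_{i-1}+(\xi_i-a_i)W_i,\qquad r_i=\frac{\rho_i-q_i}{1-q_i}\in[0,\rho_i]. \tag{3}$$
Every $T_i$ has density $f$.

**Proposition 3.1 (Erasure).** *Conditionally on the walk, draw $(\bar x,y)\sim\mathrm{BCP}(r)$, and put $\tilde x_i=(1-\xi_i)\bar x_i$. Then for every loss and every $F=G(W\cdot)$,*
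$$R_\varepsilon(F)\ge\mathbb E\,\mathcal L(F(\tilde x),y)\ge\mathbb E\,\mathrm{Bayes}(r).$$

**Proof:** Put $x=\tilde x+y\xi\in\{\pm1\}^d$. Since $q_i$ and $r_i$ are determined by $T_{i-1}$, we get the same joint law by generating the variables in the order $y,T_0,(\xi_1,\bar x_1),(\xi_2,\bar x_2),\dots$. Given everything before step $i$, the mean of $yx_i$ is $q_i+(1-q_i)r_i=\rho_i$. Therefore $(x,y)\sim\mathrm{BCP}(\rho)$.

Both $T_0$ and $T_d$ lie in $K$. So $T_d-T_0=Wv$ for some $v$ supported on $I$ with $|v_i|\le s_i$. Summing (3) gives $W\xi=W(v+a)$. By (2), the perturbation $\delta=-y(v+a)$ has $\|\delta\|_\infty\le\varepsilon$, and it satisfies $W(x+\delta)=W\tilde x$. This proves the first inequality. The second holds because, given the walk, $F(\tilde x)$ is a function of $\bar x$. □

### 3.2 Pruning Weak Features

**Theorem 3.1 (Pruning).** *For every BCP and every $W\in\mathbb R^{m\times d}$, there is a random restriction $(B,c)$, whose law depends only on $W,\rho,\varepsilon$, such that*
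$$\mathbb E\sum_{i\in B}(\varepsilon-\rho_i)_+\le m, \tag{4}$$
*and, for every loss and every $F=G(W\cdot)$,*
$$\mathbb E\,R_0(F_{B,c})\le R_\varepsilon(F). \tag{5}$$

**Proof:** Let $I$ be the set of weak features, and let $k\le m$ be the dimension of the span of their columns. If $k=0$, take $B=[d]\setminus I$ and $c=0$. Otherwise run the walk with $p_i=\rho_i$, $s_i=\varepsilon-\rho_i$, and $f$ uniform on $K$. Then $\alpha_{W_i}(t)=\mathbf 1\{t+W_i\in K\}$. Define
$$B=([d]\setminus I)\cup\{i\in I:T_{i-1}+W_i\notin K\},\qquad c_i=\tilde x_i\quad(i\notin B).$$

For $i\in B$ we have $\xi_i=0$ and $r_i=\rho_i$. For $i\notin B$ we have $r_i=0$, so given the walk these $\bar x_i$ are fair coins independent of $(\bar x_B,y)$. Thus, given the walk and $c$, the pair $(\tilde x_B,y)$ has its law under $\mathrm{BCP}(\rho)$. Hence $\mathbb E\,\mathcal L(F(\tilde x),y)=\mathbb E\,R_0(F_{B,c})$, and Proposition 3.1 gives (5).

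For $i\in I$, translation by $W_i$ maps $\{t\in K:t+W_i\notin K\}$ into $(K+[0,1]W_i)\setminus K$. By (1), the latter set has volume $Q(s+e_i)-Q(s)=\partial_iQ(s)$. Since $T_{i-1}$ is uniform on $K$, Euler's identity for homogeneous functions gives
$$\sum_{i\in I}s_i\Pr(i\in B)\le\frac{\sum_i s_i\,\partial_iQ(s)}{Q(s)}=k\le m.\qquad\square$$

The pruned model reads only the features in $B$, so (5) implies
$$R_\varepsilon(F)\ge\mathbb E\,\mathrm{Bayes}(\rho\odot\mathbf 1_B). \tag{6}$$
Note that (5) bounds the *natural* risk of the pruned model, which need not itself be robust.

### 3.3 Features Near the Threshold

Inequality (4) places no limit on features with $\rho_i=\varepsilon$. To handle them we replace the uniform density by one that decays at the boundary of $K$. It is supplied by the following lemma, proved in Appendix A.

**Lemma 3.2 (A density on an isotropic zonotope).** *Let $\theta_i\in\mathbb R^m$ be unit vectors and $\gamma_i>0$, with $\sum_i\gamma_i\theta_i\theta_i^\top=\mathrm{Id}$. There is a log-concave density $f=\psi^2$, vanishing outside $K=\sum_i\gamma_i[-\frac12,\frac12]\theta_i$, such that $0\le\psi\in H^1(\mathbb R^m)$ and $\int\|\nabla\psi\|^2\le\pi^2m$.*

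**Theorem 3.2 (Soft thresholding).** *For every BCP and every $W\in\mathbb R^{m\times d}$, there is a random vector $r$ with $0\le r_i\le\rho_i$ and*
$$\big(\mathbb E\|r\|^2\big)^{1/2}\le\frac{\|(\rho-\varepsilon)_+\|+\sqrt{8\pi m\varepsilon}}{1-\varepsilon}, \tag{7}$$
*such that $R_\varepsilon(F)\ge\mathbb E\,\mathrm{Bayes}(r)$ for every loss and every $F=G(W\cdot)$.*

**Proof:** If $W=0$, take $r=0$. Otherwise, deleting dependent rows, assume that $W$ has rank $m$. Replacing $W$ by $MW$ with $M$ invertible does not change the class of models. We choose $M$ by a variant of Lewis's argument [14].

Let $\beta=2\pi\varepsilon$ and $h(z)=\int_0^z\min\{\varepsilon,\beta u\}\,du$, and consider
$$\sum_i h(\|MW_i\|)-\ln|\det M| .$$
Because the columns span $\mathbb R^m$, the sum grows linearly in $\|M\|$. The expression therefore tends to infinity as $\|M\|\to\infty$ or as $M$ approaches a singular matrix, so it has a minimizer. We may assume the minimizer is $\mathrm{Id}$.

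Put $s_i=\min\{\varepsilon,\beta\|W_i\|\}$. For nonzero columns put $\theta_i=W_i/\|W_i\|$ and $\gamma_i=s_i\|W_i\|$. The first-order condition is $\sum_i\gamma_i\theta_i\theta_i^\top=\mathrm{Id}$, so $\sum_i\gamma_i=m$. Since $s_i^2\le\beta\gamma_i$, and $\gamma_i=\beta\|W_i\|^2$ when $s_i<\varepsilon$, we obtain
$$\sum_i s_i^2\le\beta m,\qquad\sum_{i:\,s_i<\varepsilon}W_iW_i^\top\preceq\beta^{-1}\mathrm{Id}. \tag{8}$$

Run the walk with $I=[d]$, these $s_i$, $p_i=\min\{\rho_i,\varepsilon-s_i\}$, and $f=\psi^2$ from Lemma 3.2. Proposition 3.1 gives the risk bound, and it remains to prove (7).

Write $\alpha_i=\alpha_{W_i}(T_{i-1})$. As $1-u^2\le2(1-u)$ on $[0,1]$,
$$\mathbb E(1-\alpha_i)^2\le4\int\big(\psi(t)-\psi(t+W_i)\big)^2dt\le4\int\langle\nabla\psi,W_i\rangle^2 .$$
We have $p_i\le\varepsilon$ always, and $p_i=0$ when $s_i=\varepsilon$. So (8) and Lemma 3.2 give
$$\mathbb E\sum_ip_i^2(1-\alpha_i)^2\le4\pi^2\varepsilon^2m/\beta=2\pi m\varepsilon .$$
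Finally,
$$(1-\varepsilon)r_i\le\rho_i-q_i\le(\rho_i-\varepsilon)_++s_i+p_i(1-\alpha_i).$$
Since $\sum_is_i^2\le2\pi m\varepsilon$, the triangle inequality in $L^2$ yields (7). □

## 4 Networks That Use Weak Features

### 4.1 Recovering a Sum with One Unit

Let $g=\lceil1/\varepsilon\rceil-1$, the largest integer below $1/\varepsilon$. The next lemma applies the rounding of [4, 5] to a sum of features.

**Lemma 4.1 (Exact recovery).** *Let $k_1,\dots,k_d$ be nonnegative integers with $\sum_ik_i\le g$. There is a continuous piecewise linear function $\chi$ such that $\chi(\langle k,x+\delta\rangle)=\langle k,x\rangle$ for all $x\in\{\pm1\}^d$ and $\|\delta\|_\infty\le\varepsilon$.*

**Proof:** The values of $\langle k,x\rangle$ are integers of the same parity, and $|\langle k,\delta\rangle|\le\varepsilon g<1$. The closed intervals of radius $\varepsilon g$ around these values are thus disjoint. Let $\chi$ map each interval to its center, and interpolate linearly. □

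Any affine combination of $m$ such sums is therefore computed, unaffected by the adversary, by a model of width $m$. This model is a ReLU network with two hidden layers. The first has $m$ units, with biases large enough to keep them linear on $[-2,2]^d$, and the second implements the functions $\chi$.

### 4.2 Equal Correlations

Fix $\rho_0\in(0,1)$. Let $H_n$ be the optimal natural logistic risk, and $A_n$ the optimal natural accuracy, with $n$ features of correlation $\rho_0$.

**Theorem 4.1 (The value of a unit).** *Suppose all correlations equal $\rho_0\in(0,\varepsilon)$. Put $n_-=\min\{d,mg\}$ and $n_+=\lceil m/(\varepsilon-\rho_0)\rceil$. Then*
$$H_{n_+}\le L_m^*\le H_{n_-},\qquad A_{n_-}\le\mathrm{Acc}_m^*\le A_{n_++1}.$$

**Proof:** Split $n_-$ features into at most $m$ blocks of size at most $g$. By Lemma 4.1, a model of width $m$ recovers their sum. The log-odds of $y$ given these features are proportional to that sum. So the model attains $H_{n_-}$ after scaling, and it attains $A_{n_-}$ after a small bias is added to break ties.

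For the converse, (4) gives $\mathbb E|B|\le n_+$. In terms of Shannon entropy, $H_n=H(y\mid x_1,\dots,x_n)$ and
$$H_n-H_{n+1}=H(x_{n+1}\mid x_1,\dots,x_n)-H(x_{n+1}\mid y).$$
This is positive, and by exchangeability it is nonincreasing in $n$. Thus $H_n$ is convex and strictly decreasing. Now (6) and Jensen's inequality give $L_m^*\ge H_{n_+}$.

The accuracy $A_n$ is that of majority vote. With $A_{-1}=1/2$, we have for $j\ge0$
$$A_{2j}=A_{2j-1},\qquad A_{2j+1}-A_{2j}=\frac{\rho_0}2\binom{2j}j\Big(\frac{1-\rho_0^2}4\Big)^j, \tag{9}$$
since vote $2j+1$ matters only after a tie. These increments decrease. Linear interpolation through the odd indices is therefore a concave increasing majorant of $A_n$. One of $n_+$ and $n_++1$ is odd, so $\mathbb EA_{|B|}\le A_{n_++1}$, and (6) finishes the proof. □

**The constant in (4) is optimal.** Take $d=mg$ and the model above, whose adversarial logistic risk is $H_d$. As $H_n$ is strictly decreasing, (5) forces $B=[d]$ almost surely. The left side of (4) is then $mg(\varepsilon-\rho_0)$, which tends to $m$ as $\varepsilon\uparrow1/g$ and $\rho_0\downarrow0$.

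### 4.3 Arbitrary Correlations and Accuracy

The next two results are proved in Appendices B and C.

**Theorem 4.2 (Optimal risk at every width).** *Let $\varepsilon\le1/2$ and $1/2\ge\rho_1\ge\dots\ge\rho_d\ge0$, and set $\rho_i=0$ for $i>d$. Put $n=\lceil m/\varepsilon\rceil$ and*
$$S=\sum_{i\le n}\rho_i^2+\sum_{i>n}(\rho_i-\varepsilon)_+^2 .$$
*Then*
$$e^{-650\,S}\le\frac{L_m^*}{\ln2}\le e^{-S/26}.$$

**Corollary 4.1 (Optimal accuracy).** *Let $\varepsilon\to0$ and $\max_i\rho_i\to0$, with $m$ and $d$ allowed to vary.*

1. *If $m\varepsilon\to0$, then $\mathrm{Acc}_m^*=\Phi(\|(\rho-\varepsilon)_+\|)+o(1)$, and a linear classifier attains this value up to $o(1)$.*
2. *Suppose all correlations equal $\rho_0\in(0,\varepsilon]$ and $d\ge m/\varepsilon$. With $t=\rho_0\sqrt{m/\varepsilon}$,*
$$\Phi(t)-o(1)\le\mathrm{Acc}_m^*\le\Phi(6t)+o(1).$$
*A single hidden layer of $m$ tanh units attains $\Phi(t\sqrt{2/\pi})-o(1)$.*
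3. *If, in the setting of part 2, $\rho_0/\varepsilon\to0$, then $\mathrm{Acc}_m^*=\Phi(t)+o(1)$.*

### 4.4 Implications for Relevance Filtering

- **(1). The filter of [1] does not extend verbatim.** In the setting of Theorem 4.1, the zero model is an optimal logistic model, by Jensen's inequality. In contrast, every sufficiently near-optimal model of width $m$ depends on at least $n_-$ weak features, because $H_{n_--1}>H_{n_-}$.

- **(2). It extends with about $1/\varepsilon$ exceptions per unit.** Take $\varepsilon=0.01$, a value used in [1], and an ample supply of features of correlation $0.001$. In logistic risk, width $m$ is worth between $99m$ and $112m$ unperturbed features. Neither depth nor further features of this kind can raise the upper figure.

- **(3). Hidden layers begin to improve accuracy at width of order $1/\varepsilon$.** In the limit of Corollary 4.1, narrower networks are no better than linear classifiers. With $\rho_0=\varepsilon$, width $\lceil1/\varepsilon\rceil$ raises the accuracy from $1/2+o(1)$ to at least $\Phi(1)-o(1)$.

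- **(4). The required width jumps at $\rho_0=\varepsilon$.** Fix a target accuracy $a\in(1/2,1)$, let $\varepsilon\to0$, and let $d$ be sufficiently large. If $\rho_0>\varepsilon$, one unit suffices, by the law of large numbers. If $\rho_0\le\varepsilon$, the required width is $\Theta(\varepsilon/\rho_0^2)$. For $\rho_0=o(\varepsilon)$ it is $(1+o(1))\,\Phi^{-1}(a)^2\varepsilon/\rho_0^2$. Coordinatewise rounding uses $\Theta(1/\rho_0^2)$ units, which is too many by a factor of order $1/\varepsilon$.

## 5 Conclusion and Future Work

On the BCP, the adversarial relevance filter survives hidden layers in a precise form: a first layer of width $m$ lets about $m/\varepsilon$ weak features through. The lower bounds hold for every depth and activation, and explicit ReLU networks match them as described in Section 4.

Three questions remain open. We have not determined the exact constant in Corollary 4.1 when $\rho_0/\varepsilon$ stays bounded away from zero. We have not shown that SGD finds the networks of Section 4. Finally, the coordinates of a one-hot encoded column are dependent given the label, and our coupling does not cover them.

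## Appendix A  Proof of Lemma 3.2

We use a sup-convolution of one-dimensional cosines, of the kind that appears in Barthe's reverse Brascamp–Lieb inequality [13]. It is convenient to define it through its Legendre transform.

Let $\omega(z)=\frac1\pi\int_0^z\arctan(u/\pi)\,du$. Then
$$\omega''(z)=\frac1{\pi^2+z^2},\qquad\omega(z)=\frac{|z|}2-\ln(1+|z|)+O(1).$$
Define
$$\Omega(u)=\sum_i\gamma_i\,\omega(\langle u,\theta_i\rangle),\qquad V(t)=\sup_u\{\langle t,u\rangle-\Omega(u)\}.$$
The support function of $K$ is $h_K(u)=\frac12\sum_i\gamma_i|\langle u,\theta_i\rangle|$, so
$$\Omega(u)=h_K(u)-\sum_i\gamma_i\ln(1+|\langle u,\theta_i\rangle|)+O(1).$$

If $t\notin\operatorname{int}K$, some $u\ne0$ has $\langle t,u\rangle\ge h_K(u)$, and scaling $u$ shows that $V(t)=\infty$. If $t\in\operatorname{int}K$, the supremum is attained at a unique $u$. By the inverse function theorem, $V$ is smooth there, with $\nabla V=u$ and $\nabla^2V=\Sigma^{-1}$, where
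$$\Sigma=\sum_i\gamma_i\lambda_i^{-1}\theta_i\theta_i^\top,\qquad\lambda_i=\pi^2+\langle u,\theta_i\rangle^2 .$$
Since $V$ is convex and lower semicontinuous, $\psi_0=e^{-V}$ is log-concave, continuous, and positive exactly on $\operatorname{int}K$.

For any $z\in\mathbb R^m$, the isotropy condition and Cauchy–Schwarz give
$$z^\top\Sigma^{-1}z=\sum_i\gamma_i\langle z,\theta_i\rangle\langle\theta_i,\Sigma^{-1}z\rangle\le\Big(\sum_i\gamma_i\lambda_i\langle z,\theta_i\rangle^2\Big)^{1/2}\big(z^\top\Sigma^{-1}z\big)^{1/2}.$$
Thus $\Sigma^{-1}\preceq\sum_i\gamma_i\lambda_i\theta_i\theta_i^\top$. Taking traces gives $\Delta V\le\pi^2m+\|\nabla V\|^2$. Equivalently,
$$-\Delta\psi_0\le\pi^2m\,\psi_0\quad\text{on }\operatorname{int}K.$$

For $\eta>0$, multiply by $(\psi_0-\eta)_+$, which is Lipschitz with compact support in $\operatorname{int}K$, and integrate by parts:
$$\int\|\nabla(\psi_0-\eta)_+\|^2\le\pi^2m\int\psi_0^2 .$$
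Letting $\eta\downarrow0$ shows that $\psi_0\in H^1(\mathbb R^m)$, with the same bound. Take $\psi=\psi_0/\|\psi_0\|_{L^2}$. □

## Appendix B  Proof of Theorem 4.2

**Lower bound on the risk.** We first recall the standard comparison between entropy and the Bhattacharyya coefficient [15]. On $\mathrm{BCP}(r)$, let $\eta=\Pr(y=1\mid x)$. Binary entropy is at least $4\ln2\cdot\eta(1-\eta)$, and
$$\mathbb E\,2\sqrt{\eta(1-\eta)}=\prod_i\sqrt{1-r_i^2}. \tag{10}$$
If all $r_i\le1/2$, Jensen's inequality therefore gives
$$\mathrm{Bayes}(r)\ge\ln2\prod_i(1-r_i^2)\ge\ln2\cdot e^{-\frac43\|r\|^2}.$$
For a random $r$, it follows that $\mathbb E\,\mathrm{Bayes}(r)\ge\ln2\cdot\exp(-\frac43\mathbb E\|r\|^2)$. Fix $W$ and consider two cases.

If $\rho_n<\varepsilon/2$, use (6) with $r=\rho\odot\mathbf 1_B$. By (4), the expected number of indices $i>n$ in $B$ is at most $2m/\varepsilon\le2n$. Hence $\mathbb E\|r\|^2\le S+2n\rho_n^2\le3S$.

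If $\rho_n\ge\varepsilon/2$, then $m\varepsilon\le n\varepsilon^2\le4S$. Also $\|(\rho-\varepsilon)_+\|^2\le S$. Theorem 3.2 then gives $\mathbb E\|r\|^2\le4(1+\sqrt{32\pi})^2S\le487S$.

In both cases $\frac43\mathbb E\|r\|^2\le650S$.

**Upper bound on the risk.** Put $\Gamma=\ln(\ln2/L_m^*)$. The function $\ell(t)=\ln(1+e^{-t})$ is log-concave, since $\ell\ell''\le(\ell')^2$ reduces to $\ell(t)\le e^{-t}$. The tangent to $\ln\ell$ at zero gives $\ell(2t\ln2)\le\ln2\cdot e^{-t}$.

Suppose a model of width $m$ satisfies $yF(x+\delta)\ge y\langle w,x\rangle-\kappa$ for all $x$, $y$ and admissible $\delta$. Scaling it by $2\ln2$ and applying Hoeffding's lemma yields
$$\Gamma\ge\langle w,\rho\rangle-\kappa-\tfrac12\|w\|^2. \tag{11}$$
The linear model with $w=(\rho-\varepsilon)_+$ has $\kappa=\varepsilon\|w\|_1$, so
$$\Gamma\ge\tfrac12\|(\rho-\varepsilon)_+\|^2. \tag{12}$$

For a second model, let $b=\lceil g/2\rceil$, so that $2b-1\le g$ and $1/\varepsilon\le g+1\le3b$. Split the indices $1,\dots,mb$ into $m$ blocks of size $b$. In a block $J$ with mean correlation $\bar\rho>0$, put $k_i=\lceil\rho_i/\bar\rho\rceil$ and $w_i=\bar\rho k_i/4$. Put $w_i=0$ elsewhere, and note that indices beyond $d$ receive weight zero.

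We have $\sum_{i\in J}k_i<2b$, so this sum is at most $g$. By Lemma 4.1, a model of width $m$ computes $\langle w,x\rangle$ with $\kappa=0$. Within $J$ we have $\rho_i\le4w_i\le\rho_i+\bar\rho$, and $\sqrt b\,\bar\rho\le\|\rho_J\|$. Thus $\langle w_J,\rho_J\rangle\ge\|\rho_J\|^2/4$ and $\|w_J\|\le\|\rho_J\|/2$. Since the correlations are sorted and $n\le3mb$, (11) gives
$$\Gamma\ge\frac18\sum_{i\le mb}\rho_i^2\ge\frac1{24}\sum_{i\le n}\rho_i^2 .$$
Together with (12), this shows $S\le24\Gamma+2\Gamma$. □

## Appendix C  Proof of Corollary 4.1

We first show that, uniformly over $r$ with $\max_ir_i\le\eta$, the optimal natural accuracy on $\mathrm{BCP}(r)$ is
$$\Phi(\|r\|)+o(1)\qquad(\eta\to0). \tag{13}$$
The optimal rule thresholds $\sum_ix_i\operatorname{artanh}r_i$ at zero. The mean of its margin is $(1+O(\eta^2))\|r\|$ standard deviations. If $\|r\|\ge\sqrt\eta$, the Berry–Esseen error is $O(\eta/\|r\|)=O(\sqrt\eta)$. If $\|r\|<\sqrt\eta$, then (10) bounds the total variation distance between the classes by $(1-\prod_i(1-r_i^2))^{1/2}\le\|r\|$. In that case both the accuracy and $\Phi(\|r\|)$ are $1/2+o(1)$. This proves (13). Here and below we use that $\Phi((1+o(1))z)=\Phi(z)+o(1)$ uniformly in $z$.

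Since $\Phi$ is increasing and concave on $[0,\infty)$, every $F=G(W\cdot)$ has adversarial accuracy at most
$$\Phi\big((\mathbb E\|r\|^2)^{1/2}\big)+o(1), \tag{14}$$
where $r$ comes from either (6) or Theorem 3.2.

**Part 1.** The upper bound follows from (7) and (14). For the lower bound, let $w=(\rho-\varepsilon)_+$ and $\eta=\max_i\rho_i$. The worst-case margin $\sum_iw_i(yx_i-\varepsilon)$ has mean $\|w\|^2$ and variance $(1-o(1))\|w\|^2$. Apply Berry–Esseen if $\|w\|>\sqrt\eta$, and use a constant classifier otherwise.

**Parts 2 and 3.** The construction in Theorem 4.1 also works for $\rho_0=\varepsilon$. By (13), it attains $A_{mg}=\Phi(t)+o(1)$.

If $\rho_0\le0.9\varepsilon$, then (4) gives $\mathbb E\|r\|^2\le t^2/(1-\rho_0/\varepsilon)$. This is at most $10t^2$, and it is $(1+o(1))t^2$ when $\rho_0/\varepsilon\to0$. If $\rho_0>0.9\varepsilon$, then (7) gives
$$(\mathbb E\|r\|^2)^{1/2}\le\frac{\sqrt{8\pi}}{0.9(1-\varepsilon)}\,t\le6t$$
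for small $\varepsilon$. Now apply (14).

For the single hidden layer, use $m$ disjoint blocks whose size $g'$ is the largest odd integer at most $g$. A perturbed block sum keeps its sign and has magnitude at least $1-\varepsilon g'>0$. A sufficiently steep tanh unit therefore computes the block's majority to within $1/(4m)$ under every perturbation. Adding these outputs and a bias of $1/2$ implements the optimal vote among the $m$ majorities. By (9) and Stirling's formula, the majorities form a BCP with correlation
$$\rho_0\sum_{j=0}^{(g'-1)/2}\binom{2j}j\Big(\frac{1-\rho_0^2}4\Big)^j=(1+o(1))\,\rho_0\sqrt{\frac2{\pi\varepsilon}},$$
where we used $\rho_0^2g'\le\varepsilon$. This correlation tends to zero, so (13) applies. □

## Appendix D  Conditionally Independent Numerical Features

**Proposition D.1.** *Let $y\in\{\pm1\}$ have any non-degenerate distribution. Suppose the features are independent given $y$, and each takes finitely many values in $[-1,1]$. Let $\rho_i$ be half the Wasserstein-1 distance between the two class-conditional laws of $x_i$. Then Theorem 3.1 holds with $2m$ in place of $m$ in (4).*

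**Proof:** Independently for each $i$, draw an optimal coupling $(x_i^+,x_i^-)$ of the two laws. Put $c_i=(x_i^++x_i^-)/2$ and $\xi_i=(x_i^+-x_i^-)/2$. Then $|\xi_i|\le1$ and $\mathbb E|\xi_i|=\rho_i$.

Define $I$, $s$ and $K$ as in the proof of Theorem 3.1, and start from $T_0$ uniform on $K$. Features outside $I$ go into $B$ and leave the walk unchanged. For $i\in I$, move by $\xi_iW_i$ if both $T_{i-1}\pm W_i$ lie in $K$. Otherwise stay in place and put $i$ into $B$.

To restore uniformity, parametrize the chord of $K$ through $T_{i-1}$ in direction $W_i\ne0$ by $[0,\Lambda]$, in units of $W_i$. The old position $U$ is uniform on this interval. The new position $U'$ has a continuous distribution function $\tilde P$. Given $\xi_i$, the events $\{U\le u\}$ and $\{U'\le u\}$ differ only when $U$ lies in an interval of length $|\xi_i|$. Hence $|\Lambda\tilde P(u)-u|\le\rho_i$ on $[0,\Lambda]$. Replacing $U'$ by $\Lambda\tilde P(U')$ makes $T_i$ uniform on $K$, through a correction $-a_iW_i$ with $|a_i|\le\rho_i$.

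As in Proposition 3.1, summing the steps gives $\sum_{i\notin B}\xi_iW_i=Wu$ with $\|u\|_\infty\le\varepsilon$. Draw an independent data point $(\bar x,y)$. Set $x_i=\bar x_i$ for $i\in B$, and $x_i=c_i+y\xi_i$ otherwise. Whether $i\in B$ is decided before step $i$, so $(x,y)$ has the data distribution. Moreover $F(x-yu)=F_{B,c}(\bar x)$, which proves (5). The volume argument for (4), applied to both directions $\pm W_i$, gives the bound $2m$. □
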